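# The Cost of Faithful Pooling in Joint Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint Causal Inference (JCI) pools several data sets, adds context variables, and assumes that the pooled distribution is faithful to one causal graph. We ask how much this reduction loses under the best possible choice of pooling. We consider constraint-based discovery of acyclic systems with unknown intervention targets, where latent confounding is not ruled out. The benchmark is the set of causal relations identifiable by comparing data sets in pairs. A pooling may merge, reweight, randomly split or discard data sets, and may discard variables.

For every $m\ge4$ we construct linear Gaussian systems with $m$ data sets on which fewer than $\lfloor m/2\rfloor$ faithful poolings, combined through their ancestral relations, identify an arbitrarily small fraction of the benchmark. In particular, with four data sets every single faithful pooling can lose almost everything. For Gaussian systems satisfying pairwise faithfulness and $m\ge3$, we show that $m-2$ faithful poolings always recover the whole benchmark, and that this number is optimal. The lower bounds rest on a structural result: in our systems, the groups of data sets that one faithful pooling can compare must intersect pairwise.

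**Keywords:** causal discovery, multiple contexts, faithfulness, experimental design, lower bounds

## 1. Introduction

Suppose that a biologist has measured the same proteins under four conditions, without knowing which mechanisms each condition perturbs. Comparing the first two conditions shows that protein $A$ causes protein $B$. Comparing the last two shows that $B$ causes $D$. She concludes that $A$ causes $D$. Could she have reached this conclusion in one analysis of all four data sets?

Joint Causal Inference (Mooij, Magliacane and Claassen, 2020) is designed for such analyses. Its user describes the origin of each sample by context variables, concatenates the data sets, and runs a standard causal discovery algorithm. For constraint-based algorithms, the guarantees require the pooled distribution to be faithful to a graph on the system and context variables. Mooij et al. prove that ASD-JCI and FCI-JCI123 are then complete.

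That completeness is relative to the chosen context variables, and the choice matters. The usual diagonal design compares every data set with one baseline, so it cannot make both of the biologist's comparisons. Jaber et al. (2020) observed that JCI can find less than an algorithm that compares all pairs of data sets. Many other poolings are available, however. Context variables can be multi-valued or randomized, and troublesome data sets or variables can be left out.

We bound what can be gained by optimizing over all these choices. Throughout, systems are acyclic, targets are unknown, confounding is not ruled out, and conclusions are drawn from conditional independences.

1. **Pooling can lose almost everything** (Theorem 11). For $m\ge4$ data sets, there are linear Gaussian systems with $n^2+O_m(n)$ causal relations identifiable from pairwise comparisons, of which $n^2$ are missed by every list of fewer than $\lfloor m/2\rfloor$ faithful poolings. The poolings may be chosen with full knowledge of the system.

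2. **Exactly $m-2$ poolings are needed to lose nothing** (Theorem 12). This is the worst case over Gaussian systems satisfying pairwise faithfulness, for every $m\ge3$. For $m=3$, a single pooling works if each data set is randomly split in two.

Section 2 fixes notation and defines the benchmark. Section 3 defines poolings and determines what they can compare. Section 4 proves the bounds and discusses related work, and Section 5 concludes. Three longer proofs are deferred to Appendix A.

## 2. Background

### 2.1 Graphical Causal Modeling

We work with acyclic directed mixed graphs (ADMGs) and $d$-separation. A node $i$ *causes* $j\neq i$ if it is an ancestor of $j$. Graphs with the same separations are *Markov equivalent*. We write $\mathrm{DMAG}(G)$ for the maximal ancestral graph of $G$, which has the same separations and ancestral relations as $G$. We use three standard facts.

**(G1)** Nodes $x,y$ can be separated by some set if and only if they are non-adjacent in $\mathrm{DMAG}(G)$. In that case $\mathrm{an}(\{x,y\})\setminus\{x,y\}$ separates them. Every node on a path that is open given $N$ is an ancestor of an endpoint or of $N$ (Richardson and Spirtes, 2002).

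**(G2)** Separation satisfies *intersection*,
$$A\perp B\mid Z\cup D\ \text{ and }\ A\perp D\mid Z\cup B\quad\Longrightarrow\quad A\perp B\cup D\mid Z,$$
and, for single nodes, *weak transitivity*,
$$x\perp y\mid Z\ \text{ and }\ x\perp y\mid Z\cup\{w\}\quad\Longrightarrow\quad x\perp w\mid Z\ \text{ or }\ y\perp w\mid Z.$$
See Pearl (1988) for DAGs. The ADMG case follows by replacing bidirected edges with latent parents.

**(G3)** Replacing $u\to y$ in a DMAG by $u\leftrightarrow y$ gives a Markov equivalent DMAG if the following hold (Zhang and Spirtes, 2005, Lemma 1):

- (a) there is no other directed path from $u$ to $y$;
- (b) every parent of $u$ is a parent of $y$, and every spouse of $u$ is a parent or spouse of $y$;
- (c) no discriminating path for $u$ ends with this edge.

About discriminating paths we need only that their endpoints are non-adjacent, and that a discriminated non-collider belongs to every set separating those endpoints.

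### 2.2 The JCI Assumptions

A JCI graph has system nodes $\mathcal I$ and context nodes $\mathcal K$. Mooij et al. (2020) consider three kinds of background knowledge:

1. There is no edge $i\to k$ with $i\in\mathcal I$, $k\in\mathcal K$.
2. There is no edge $i\leftrightarrow k$ with $i\in\mathcal I$, $k\in\mathcal K$.
3. Any two context nodes are joined by a bidirected edge and by no directed edge.

If $G$ satisfies Assumption 1, then $\mathrm{DMAG}(G)$ satisfies each of these assumptions that $G$ does (see their Section 4.2.4).

### 2.3 Causal Discovery from Pairs of Data Sets

Data sets are labeled by $[m]=\{1,\dots,m\}$. A *pair* is a two-element subset of $[m]$.

**Definition 1.** A *system* consists of $m$ structural causal models with a common ADMG $H$ on $\mathcal I$ and a common exogenous distribution. Their distributions are $P_1,\dots,P_m$. The *pattern* of a node is the partition of $[m]$ that groups the data sets in which its mechanism is the same.

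For $B\subseteq[m]$, the graph $H^B$ is $H$ with an extra node $F$, and an edge $F\to v$ whenever the mechanism of $v$ varies within $B$.

The system is *regular* if each $P_s$ is a nondegenerate Gaussian faithful to $H$, and
$$P_s(X_y\mid X_N)\text{ is the same for all }s\in B\quad\Longleftrightarrow\quad F\perp y\mid N\text{ in }H^B\tag{1}$$
for every pair $B$, node $y$ and set $N\subseteq\mathcal I\setminus\{y\}$.

We refer to these two faithfulness requirements as *pairwise faithfulness*. The children of $F$ in $H^B$ are those obtained from the pairs inside $B$, so (1) extends to every $B\subseteq[m]$. Our benchmark follows Kocaoglu et al. (2019) and Jaber et al. (2020).

**Definition 2.** The relation "$i$ causes $j$" is *pairwise identifiable* if it holds in every ADMG $H'$ on $\mathcal I$ with the following property. For each pair $\pi$, one can add to $H'$ a node $F$, with only outgoing directed edges, to obtain a graph Markov equivalent to $H^\pi$.

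Pairwise identifiable relations are closed under transitivity. Since $F$ has no proper ancestors, (G1) gives a sufficient condition.

**(P)** If $F$ and $y$ can be separated in some $H^\pi$, and $u$ belongs to every separating set, then "$u$ causes $y$" is pairwise identifiable.

## 3. Poolings

### 3.1 Valid Poolings

**Definition 3.** A *pooling* consists of a set $O\subseteq\mathcal I$ of retained variables and a joint distribution of a label $S\in[m]$ and finitely many context variables $C=(C_k)_{k\in\mathcal K}$ with values in standard Borel spaces. Given $(S,C)$, let $X$ have distribution $P_S$. The *pooled distribution* is that of $(X_O,C)$.

A *valid pooling* is a pooling together with an ADMG $G$ on $O\cup\mathcal K$ such that:

- (i) $G$ satisfies JCI Assumption 1;
- (ii) on $O$, the graph $G$ is the latent projection of $H$, possibly with additional bidirected edges;
- (iii) the conditional independences of the pooled distribution are exactly the separations of $G$.

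Conditions (i) and (ii) say that $G$ describes the actual system. Additional confounding is allowed because $C$ need not reveal $S$. Condition (iii) is the Markov and faithfulness assumption of JCI. Allowing cycles among context nodes, with $\sigma$-separation, would add nothing, since acyclification removes them (Forré and Mooij, 2017; Mooij and Claassen, 2020).

The definition covers grouping context variables and omitting contexts, the two repairs suggested by Mooij et al. It also covers reweighting, merging and random splitting. It does not cover context variables computed from the measured values of a sample.

**Definition 4.** An ADMG is *compatible* with a valid pooling if it is Markov equivalent to $G$ and satisfies each JCI assumption that $G$ satisfies.

An ADMG $H'$ on $\mathcal I$ *fits* the pooling if some compatible graph has the same ancestral relations on $O$ as $H'$. A list of valid poolings *identifies* "$i$ causes $j$" if this relation holds in every $H'$ that fits all of them.

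For one pooling, this includes every causal relation that a sound constraint-based JCI algorithm can report. Using fewer JCI assumptions, or allowing cycles, only adds candidate graphs. Our lower bounds therefore cover those variants too.

### 3.2 Two Designs

In both designs below, $O=\mathcal I$, the vector $C$ takes finitely many values, and $C$ determines $S$. Each context variable $C_k$ is associated with a pair $\pi_k$.

**The diagonal design** with baseline $b$ has $C_k=\mathbb 1\{S=k\}$ and $\pi_k=\{b,k\}$ for $k\ne b$.

**The odd-one-out design** uses three data sets, say $1,2,3$, and three bits that are not all equal. The label is the position of the bit that differs from the other two:

| Data set | Values of $(C_1,C_2,C_3)$ |
|---|---|
| 1 | 100, 011 |
| 2 | 010, 101 |
| 3 | 001, 110 |

Each data set is split at random between its two values, and $\pi_k=\{1,2,3\}\setminus\{k\}$.

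For either design, construct $G$ from $H$ by joining all context nodes with bidirected edges and giving each $k$ the children that $F$ has in $H^{\pi_k}$.

**Proposition 5.** For a regular system, both designs are valid with this graph $G$, for almost every choice of probabilities on the values of $C$.

*Proof.* See Appendix A.1. ∎

### 3.3 What a Valid Pooling Can Compare

In each design, the pairs $\pi_k$ intersect pairwise. We now introduce systems in which faithfulness forces this on every pooling.

**Definition 6.** Start with a DAG, called the *core*, and a pattern for each of its nodes. For every partition $\rho$ of $[m]$, add a *batch variable* $U_\rho$ with pattern $\rho$. It has no parents and is a parent of every core node. In data set $s$, all nodes obey
$$X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}X_u+\mu_v(s)+E_v,$$
where the $E_v$ are independent standard Gaussians and the level sets of $\mu_v$ form the pattern of $v$. A *batch system* is a regular system of this form.

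Almost all parameters give a regular system. For a pair $\{s,t\}$, regard $F$ as a Gaussian source with edge coefficients $\mu_v(t)-\mu_v(s)$. Then (1) follows from generic faithfulness of linear Gaussian DAG models (Spirtes et al., 2000), as does faithfulness of each $P_s$.

For the rest of this section, fix a batch system and a valid pooling that retains all batch variables. Let $W$ be the batch variable whose pattern consists of singletons.

For $Z\subseteq\mathcal K$, a *slice* is the conditional distribution given a value of $C_Z$. Its *support* is the set of labels with positive probability. Statements about all slices are meant almost surely. We say that $Z$ *determines* $\rho$ if every support lies within a block of $\rho$. This is equivalent to $U_\rho\perp\!\!\!\perp S\mid C_Z$.

If $\xi\ne W$ is a batch or context variable, then
$$\xi\perp\!\!\!\perp W\mid C_Z\quad\Longrightarrow\quad\xi\perp\!\!\!\perp S\mid C_Z.\tag{2}$$
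Indeed, $W$ is an injective function of $S$ plus Gaussian noise independent of $(\xi,S,C)$, and convolution with a Gaussian is injective on distributions.

**Lemma 7.** Let $Z,Z'\subseteq\mathcal K$.

- (i) Let $\eta$ be a batch variable, and let $\xi$ be a batch variable or a context variable outside $Z$. If in each slice at least one of them is independent of $S$, then one of them is independent of $S$ in all slices.
- (ii) If $Z$ and $Z'$ determine $\rho$, and $U_\rho\neq W$, then $Z\cap Z'$ determines $\rho$.

*Proof.* (i) The claim is immediate if $\xi=\eta$. It is also immediate if one of them is $W$, because $W$ is independent of $S$ only when $S$ is constant.

Otherwise, $\xi,\eta,W$ are independent given $S$ within each slice. Hence in each slice, either $\xi\perp\!\!\!\perp(\eta,W)$ or $\eta\perp\!\!\!\perp(\xi,W)$. It follows that $\xi\perp\!\!\!\perp\eta\mid C_Z$ and $\xi\perp\!\!\!\perp\eta\mid C_Z,W$. By validity and weak transitivity, one of $\xi,\eta$ is independent of $W$ given $C_Z$. Apply (2).

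(ii) The variable $U_\rho$ is independent of $(C,W)$ given $C_Z$, and also given $C_{Z'}$. By validity and intersection, $U_\rho\perp\!\!\!\perp C_{Z\triangle Z'}\mid C_{Z\cap Z'}$. Together with $U_\rho\perp\!\!\!\perp W\mid C_{Z\cup Z'}$, this gives $U_\rho\perp\!\!\!\perp W\mid C_{Z\cap Z'}$. Apply (2). ∎

Let $\Gamma_Z$ be the undirected graph on $[m]$ that joins two labels if, with positive probability, both lie in the support of a slice. Then $Z$ determines $\rho$ exactly when each component of $\Gamma_Z$ lies within a block of $\rho$. Shrinking $Z$ can only add edges.

**Theorem 8.** In a valid pooling of a batch system that retains all batch variables, each $\Gamma_Z$ has at most one component with more than one label. Call it $B_Z$, with $B_Z=\emptyset$ if there is none. Any two nonempty sets $B_Z$ and $B_{Z'}$ intersect.

*Proof.* Suppose that $\Gamma_Z$ has two such components, $B$ and $B'$. Let $\rho$ consist of $[m]\setminus B$ and the singletons of $B$, and define $\rho'$ likewise from $B'$. Every support avoids $B$ or avoids $B'$. So in each slice, $U_\rho$ or $U_{\rho'}$ is independent of $S$. By Lemma 7(i), $Z$ determines $\rho$ or $\rho'$. This is impossible, because each of them splits a component.

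Now suppose that $B_Z$ and $B_{Z'}$ are nonempty and disjoint. Both $Z$ and $Z'$ determine the partition $\{B_Z,[m]\setminus B_Z\}$. By Lemma 7(ii), so does $Z\cap Z'$. Since $\Gamma_{Z\cap Z'}$ contains $\Gamma_Z$ and $\Gamma_{Z'}$, the sets $B_Z$ and $B_{Z'}$ lie in two different components of it. This contradicts the first part. ∎

The sets $B_Z$ govern the independences of core variables.

**Proposition 9.** In the setting of Theorem 8, let $y\in O$ be a core node, let $N\subseteq O\setminus\{y\}$ contain all batch variables, and let $Z\subseteq\mathcal K$. Let $x\notin N\cup Z\cup\{y\}$.

- (i) If $x$ is a retained core node, then $N\cup Z$ separates $x$ from $y$ in $G$ if and only if $x\perp y\mid N$ in $H^{B_Z}$.
- (ii) If $x$ is a context node, then $N\cup Z$ separates $x$ from $y$ in $G$ if and only if $C_x\perp\!\!\!\perp S\mid C_Z$, or $F\perp y\mid N$ in $H^{B_Z}$.

*Proof.* See Appendix A.2. ∎

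We say that a valid pooling *compares* the pair $\pi$ if it retains all batch variables and $B_Z=\pi$ for some $Z$. By Theorem 8, no valid pooling compares two disjoint pairs.

## 4. Limits of Causal Discovery from Pooled Data

### 4.1 Relations That Depend on One Comparison

Consider a batch system. A *cut* $(Y,L)$ is a partition of a connected component of the core with no edge from $L$ to $Y$. Let $H_{Y,L}$ be $H$ with all edges from $Y$ to $L$ made bidirected.

We say that the cut *depends on* the pair $\pi$ if the following holds for every $B\subseteq[m]$ with $B\neq\pi$ and $|B|\ne1$:

> **(∗)** Let $y\in L$, and let $x$ be a core node or $F$. Let $N$ consist of all batch variables and some core ancestors of $\{x,y\}$, other than $x$ and $y$. If $N$ separates $x$ from $y$ in $H^B$, then so does $N\setminus Y$.

**Proposition 10.** If $(Y,L)$ depends on $\pi$, then $H_{Y,L}$ fits every valid pooling that does not compare $\pi$.

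*Proof.* See Appendix A.3. ∎

This includes poolings that discard a batch variable. They escape Theorem 8, but the discarded variable then confounds the entire core.

### 4.2 Losing Almost Everything

**Theorem 11.** Let $m\ge4$ and $n\ge1$. There is a regular linear Gaussian system with $m$ data sets and $2n+O_m(1)$ variables, without latent confounders, that has $n^2+O_m(n)$ pairwise identifiable causal relations. Among these are $n^2$ relations none of which is identified by any list of fewer than $\lfloor m/2\rfloor$ valid poolings.

In particular, for four data sets, the fraction identified by the best valid pooling is $O(1/n)$.

*Proof.* **Construction.** Let $r=\lfloor m/2\rfloor$ and $\pi_j=\{2j-1,2j\}$ for $1\le j\le r$. For $1\le j\le r+1$, let $\rho_j$ be the partition whose non-singleton blocks are $\pi_j,\dots,\pi_r$. The core is linearly ordered as
$$V_0,\ q_1,\ V_1,\ q_2,\ \dots,\ q_r,\ V_r.$$
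The layers $V_0$ and $V_r$ have $n$ nodes each. The other layers are singletons $V_j=\{v_j\}$.

| Node | Parents in the core | Pattern |
|---|---|---|
| node of $V_0$ | all earlier nodes | $\rho_1$ |
| $q_j$ | all nodes of $V_{j-1}$ | $\rho_{j+1}$ |
| node of $V_j$, $j\ge1$ | all earlier nodes | $\rho_j$ |

Take a batch system with this core. The core children of $F$ in $H^B$ are:

- none, if $B=\emptyset$;
- the $q_j$ with $j\ge h$ and the nodes of $V_j$ with $j>h$, if $B=\pi_h$;
- all core nodes, for every other $B$ with $|B|\geq2$.

**Pairwise identifiable relations.** Let $y\in V_h$ with $h\ge1$. In $H^{\pi_h}$, the only core child of $F$ among the ancestors of $y$ is $q_h$. Hence $q_h$, $V_{h-1}$ and the batch variables separate $F$ from $y$.

Every separating set contains $q_h$, because of $F\to q_h\to y$. It then contains each $u\in V_{h-1}$, because of $F\to q_h\leftarrow u\to y$. By (P) and transitivity, all $n^2$ relations from $V_0$ to $V_r$ are pairwise identifiable.

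Reversing the order inside $V_0$ or $V_r$ preserves the skeleton and unshielded colliders of every DAG $H^\pi$. So no relation inside these layers is pairwise identifiable. All other relations involve one of the $O_m(1)$ remaining nodes, which gives the count.

**The cuts.** Fix $i\in\{1,\dots,r\}$. Let $Y$ contain the core nodes up to and including $q_i$, and let $L$ contain the rest. We verify (∗) for $B\ne\pi_i$.

Let $z$ be the later of the two separated nodes, counting $F$ as earliest, and let $x'$ be the other. Then $z\in L$, and $N$ consists of ancestors of $z$. By (G1), only paths through $F$ and ancestors of $z$ matter. Paths through batch variables are blocked. Since nodes of a layer are adjacent to all earlier core nodes, there are two cases.

*Case 1: $x'=F$.* If $B=\emptyset$, there is nothing to prove. Otherwise $z$ is not a child of $F$, so $B=\pi_h$ with $h\ge i$, and therefore $h>i$.

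If $z$ precedes $q_h$, then $F$ has no core child among the ancestors of $z$, and $N\setminus Y$ separates. If $z\in V_h$, then $q_h,v_{h-1}\in N$, as shown above. These two nodes lie in $L$ and block all remaining paths.

*Case 2: $z=q_l$ with $l>i$, and $x'$ is a core node preceding $v_{l-1}$.* The path $x'\to v_{l-1}\to z$ forces $v_{l-1}\in N$, and $v_{l-1}\in L$. So any path from $z$ that is open given $N\setminus Y$ starts with $z\leftarrow F$.

If $B=\emptyset$, or $B=\pi_h$ with $h\ge l$, no such path reaches an earlier core node. If $v_{l-1}$ is a child of $F$, then $z\leftarrow F\to v_{l-1}\leftarrow x'$ is open given $N$, contrary to assumption.

This leaves $B=\pi_{l-1}$, so that $l-1>i$. Here $x'\ne q_{l-1}$, since $z\leftarrow F\to q_{l-1}$ is open. The path
$$z\leftarrow F\to q_{l-1}\to v_{l-1}\leftarrow x'$$
forces $q_{l-1}\in N$. Then $z\leftarrow F\to q_{l-1}\leftarrow v_{l-2}$ is open, so $x'\ne v_{l-2}$. Extending this path by $v_{l-2}\leftarrow x'$ forces $v_{l-2}\in N$. The nodes $q_{l-1}$ and $v_{l-2}$ lie in $L$ and block all remaining paths through $F$. This proves (∗).

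**Conclusion.** The pairs $\pi_1,\dots,\pi_r$ are disjoint, so each valid pooling compares at most one of them. Given fewer than $r$ poolings, some $\pi_i$ is compared by none. By Proposition 10, the corresponding graph $H_{Y,L}$ fits them all. It has no directed path from $V_0$ to $V_r$. ∎

### 4.3 The Number of Poolings Needed to Lose Nothing

**Theorem 12.** Let $m\ge3$.

- (i) For every regular system with $m$ data sets, there are $m-2$ valid poolings, satisfying JCI Assumptions 1–3, that together identify every pairwise identifiable causal relation.
- (ii) There is a regular linear Gaussian system with $m$ data sets for which no shorter list of valid poolings does so.

*Proof.* (i) Use the diagonal designs with baselines $1,\dots,m-3$, and the odd-one-out design on the last three data sets. Choose their probabilities as in Proposition 5. Every pair equals $\pi_k$ for a context variable of one of these designs.

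We first record an observation. Under Assumptions 1 and 2, every edge between $\mathcal K$ and $\mathcal I$ is of the form $k\to v$. Consequently, separations given $\mathcal K$ are those of the induced subgraph on $\mathcal I$. Likewise, separations given $\mathcal K\setminus\{k\}$ are those of the induced subgraph on $\mathcal I\cup\{k\}$. Indeed, if a path visits a conditioned context node, then one end of that run of context nodes is a conditioned non-collider.

Let $H'$ fit all the poolings, and replace each witnessing compatible graph by its DMAG. By the observation, the subgraphs of these DMAGs on $\mathcal I$ are Markov equivalent to $H$, so they have the same adjacencies. They also have the same ancestral relations, namely those of $H'$. Hence they are one and the same DMAG $D$.

For each context node $k$, the observation also shows that $D$, extended by $k$ and its outgoing edges, is Markov equivalent to $H^{\pi_k}$. Thus $D$ is one of the graphs in Definition 2. Every pairwise identifiable relation holds in $D$, and therefore in $H'$.

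(ii) Let the core consist of disjoint edges $u_\pi\to y_\pi$, one for each pair. The pattern of $u_\pi$ consists of singletons, and that of $y_\pi$ has $\pi$ as its only non-singleton block. In a batch system with this core, each relation "$u_\pi$ causes $y_\pi$" is pairwise identifiable by (P).

The cut $(\{u_\pi\},\{y_\pi\})$ depends on $\pi$. For $B=\emptyset$, the batch variables separate these two nodes from all others. For the other admissible $B\ne\pi$, both nodes are children of $F$. A path from $y_\pi$ that is open given $N\setminus\{u_\pi\}$ must leave the component through $F$. Replacing its initial segment by $y_\pi\leftarrow F$ makes it open given $N$. This proves (∗).

By Proposition 10, a list that identifies all these relations must compare every pair. By Theorem 8, the pairs compared by one pooling intersect pairwise. They therefore lie in a star or a triangle of the complete graph on $[m]$.

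Suppose that $p$ stars and $t$ triangles cover all pairs. Let $d\ge m-p$ be the number of labels that are not centers of these stars. The pairs among those labels must be covered by triangles, so
$$t\ \ge\ d(d-1)/6\ \ge\ d-2,$$
where the last step is $(d-3)(d-4)\ge0$. Hence $p+t\ge m-2$. ∎

**Remark 13.** For $m=3$, random splitting is necessary in the system of part (ii). Suppose that $C$ is a function of $S$, and that $Z_{12},Z_{13},Z_{23}$ compare the three pairs. Both $Z_{12}$ and $Z_{13}\cup Z_{23}$ determine whether $S=3$. Their intersection contains only constant variables, which contradicts Lemma 7(ii).

### 4.4 Related Work

The closest work is that of Jaber et al. (2020). Building on Kocaoglu et al. (2019), they attach an auxiliary node to every pair of distributions and give a complete algorithm, $\Psi$-FCI, for unknown targets. They also show that JCI can miss information that their algorithm uses, so the existence of a gap is their observation. Remark 13 is in the same spirit. To our knowledge, their comparison concerns context variables that are constant within each data set, and it does not quantify the loss. Our bounds cover randomized poolings, discarded variables and multiple runs. The odd-one-out design shows that randomization changes the answer.

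Intersection and weak transitivity are classical necessary conditions for faithfulness, and Sadeghi (2017) uses them in a characterization of it. Mooij et al. (2020, Section 4.1) discuss violations caused by the context distribution. The obstruction in Theorem 8 also involves the way mechanisms are shared between data sets. It is consistent with the typicality of faithfulness for a fixed graph (Boeken et al., 2024), because that sharing imposes equality constraints on the pooled model.

The covering number $m-2$ is the chromatic number of the Kneser graph on pairs, an elementary case of the theorem of Lovász (1978).

Zhou and Kocaoglu (2026) study a different source of incompleteness, namely missing orientation rules when targets are known. Our bounds hold even for an algorithm that enumerates all compatible graphs.

## 5. Conclusions and Discussion

For regular Gaussian systems, a single faithful pooling can preserve all pairwise identifiable causal relations of three data sets. With four, it may preserve almost none. Recovering all of them from $m$ data sets takes $m-2$ poolings in the worst case.

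The lower bounds concern conclusions drawn from conditional independences under the JCI faithfulness assumption. They do not restrict methods that exploit linearity, known targets or known absence of confounding. We have not tried to minimize the number of batch variables. We also do not know whether $\lfloor m/2\rfloor$ in Theorem 11 can be increased for $m\ge5$, although Theorem 12 shows that it cannot exceed $m-2$.

Mooij et al. list a weaker faithfulness assumption as future work, with the aim of admitting more designs. Our results show that weakening it is also necessary for a lossless single analysis. Once it is dropped, pooled data can express all pairwise comparisons. For $m\ge3$, draw a pair $\Pi$ uniformly and then draw $S$ uniformly from $\Pi$. For each pair $\pi$, set $C_\pi=S$ if $\Pi=\pi$, and $C_\pi=\Pi$ otherwise. Testing $X_y$ against $C_\pi$, given $X_N$ and all other context variables, then tests exactly the invariance in (1). These are the tests of Jaber et al., written in the restricted form that FCI-JCI123r uses. On the systems of Theorem 11, no faithful pooling provides all of them.

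## Appendix A. Proofs

We use the following elementary fact twice.

**(E)** If two functions $\alpha,\beta$ on a set are both nonconstant, then there are two points at which both differ.

To see this, take $s,t$ with $\alpha_s\ne\alpha_t$. If $\beta_s=\beta_t$, take $u$ with a different value of $\beta$. Then $\alpha_u$ differs from $\alpha_s$ or from $\alpha_t$.

### A.1 Proof of Proposition 5

**Markov property.** The mechanism of each system node is a function of its context parents. In the diagonal design, it is the baseline mechanism unless one of those parents equals 1, and that parent then gives the label.

In the odd-one-out design, a node has zero, two or three context parents, according to whether it has one, two or three different mechanisms. Only the middle case needs an argument. If the pattern is $\{\{1,2\},\{3\}\}$, the parents are $C_1,C_2$, and $S=3$ exactly when $C_1=C_2$. The other two patterns are symmetric.

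Generating $C$ from one shared exogenous variable thus gives a structural causal model for the pooled distribution that is Markov to $G$.

**Faithfulness.** It suffices to treat single nodes $x,y$ that are connected in $G$ given $N\cup Z$, with $N\subseteq\mathcal I$ and $Z\subseteq\mathcal K$. Their conditional independence is a family of quadratic equations in the design probabilities. If it fails for one probability vector, possibly with zero entries, it fails for almost all. There are finitely many statements, so we need only one such vector for each.

If $x,y$ are system nodes connected in $H$ given $N$, put all mass on one value of $C$. Otherwise, $x$ and $y$ are independent given $X_N$ at each value of $C$, and an open path between them meets $\mathcal K$.

Choose a value of $C_Z$ such that, among the design points with this value, every $C_k$ with $k\notin Z$ varies and both labels of $\pi_k$ occur. In the diagonal design, take $C_Z=0$. In the odd-one-out design, any value works if $|Z|\le1$, and two unequal bits work if $|Z|=2$. The requirement is empty if $Z=\mathcal K$.

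On these design points, the conditional law of $x$ given $X_N$ is nonconstant. This is clear if $x$ is a context node. If $x$ is a system node, follow the open path to its first context node $k$. This node is an endpoint or a non-collider, so $k\notin Z$. The initial segment connects $x$ to $F$ in $H^{\pi_k}$ given $N$, and (1) applies. The same holds for $y$.

By (E), there are two of these points at which both conditional laws differ. Put positive mass on those two only. Given $X_N=a$, let $\tau\in(0,1)$ be the posterior probability of the first. Write $A_1,A_2$ for the two laws of $x$, and $A'_1,A'_2$ for those of $y$. The joint law minus the product of its marginals is
$$\tau(1-\tau)\,(A_1-A_2)\otimes(A'_1-A'_2).$$
Distinct Gaussian regression kernels differ at almost every $a$. So this difference is nonzero for almost every $a$, and the independence fails. ∎

### A.2 Proof of Proposition 9

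Write $B=B_Z$. Since $F$ is a source, $N$ separates two core nodes in $H^B$ if and only if it separates them in $H$ and separates $F$ from at least one of them in $H^B$.

The data sets share a covariance matrix. Hence the law of $X_y$ given $X_N$ in data set $s$ depends on $s$ only through an intercept $\beta_s$. Let $\eta$ be the batch variable whose pattern is the partition into level sets of $\beta$. By (1),
$$F\perp y\mid N\text{ in }H^B\iff\beta\text{ is constant on }B\iff\eta\perp\!\!\!\perp S\mid C_Z.\tag{3}$$
If $x$ is a core node, define intercepts $\alpha_s$ and a batch variable $\xi$ in the same way. Let $\sigma$ be the partial covariance of $X_x,X_y$ given $X_N$ within a data set. By regularity, $\sigma=0$ exactly when $N$ separates $x$ from $y$ in $H$. If $x$ is a context node, put $\xi=C_x$ and $\sigma=0$.

By validity and (3), both parts of the proposition reduce to one claim: $x$ and $y$ are independent given $(X_N,C_Z)$ if and only if $\sigma=0$ and one of $\xi,\eta$ is independent of $S$ given $C_Z$.

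**If.** Given $(S,X_N,C_Z)$, the two variables are independent. Within each slice, the conditional law of one of them does not depend on $S$. Averaging over $S$ therefore preserves independence.

**Only if.** Fix a slice in which $x$ and $y$ are independent given $X_N$, and let $T$ be its support.

The $m$ mean vectors of $X_N$ are affinely independent. Indeed, for each $s$, the set $N$ contains the batch variable with pattern $\{\{s\},[m]\setminus\{s\}\}$. The posterior log-odds of the labels, relative to a fixed label of $T$, are thus affine functions of $X_N$ with linearly independent gradients. As the value $a$ of $X_N$ varies, the posterior $w(a)$ of $S$ runs through all probability vectors with support $T$.

If $x$ is a core node, let $\varphi=X_x$. If $x$ is a context node, let $\varphi=\mathbb 1\{C_x\in A\}$ for a measurable set $A$, and let $\alpha_s$ be its mean given $S=s$ in the slice. The law of total covariance gives
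$$0=\operatorname{Cov}(\varphi,X_y\mid X_N=a)=\sigma+\operatorname{Cov}_{S\sim w(a)}(\alpha_S,\beta_S)$$
for almost every $a$. By continuity, the right side vanishes for every probability vector on $T$.

Point masses give $\sigma=0$. Two-point distributions then give $(\alpha_s-\alpha_t)(\beta_s-\beta_t)=0$ for all $s,t\in T$. By (E), either $\beta$ is constant on $T$, or $\alpha$ is constant on $T$ for every choice of $\varphi$.

So in each slice, one of $\xi,\eta$ is independent of $S$. Lemma 7(i) completes the proof. ∎

### A.3 Proof of Proposition 10

Let $M=\mathrm{DMAG}(G)$, which is compatible with the pooling.

**Step 1: if $y\in L\cap O$ and $x$ are non-adjacent in $M$, then some set disjoint from $Y$ separates them.**

Retained batch variables are parents of $y$, so $x$ is not one of them. By (G1), the set $A=\mathrm{an}_G(\{x,y\})\setminus\{x,y\}$ separates $x$ from $y$.

Suppose first that all batch variables are retained. Write $A=N\cup Z$ with $N\subseteq O$ and $Z\subseteq\mathcal K$. Context nodes have no system ancestors, so $N$ has the form required in (∗). Moreover, $B_Z\ne\pi$, since the pooling does not compare $\pi$. Apply Proposition 9, then (∗), then Proposition 9 again. This shows that $(N\setminus Y)\cup Z$ separates $x$ from $y$. In the alternative $C_x\perp\!\!\!\perp S\mid C_Z$ of Proposition 9(ii), condition (∗) is not needed.

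Now suppose that a batch variable is discarded. All retained core nodes are then pairwise joined by bidirected edges in $G$, so $x$ is a context node. Let $A'$ be $A$ without its core nodes, and suppose that a path from $x$ to $y$ is open given $A'$.

Let $v$ be the first core node on this path. The path enters $v$ with an arrowhead, because core nodes have only core children. The segment from $x$ to $v$ is also open given $A$, so $v\ne y$. By (G1), $v\in A$. Appending $v\leftrightarrow y$ to the segment gives a path that is open given $A$, a contradiction. Hence $A'$ separates.

**Step 2: removing the directed edges across the cut.**

Fix a topological order of $M$. While a directed edge from $Y$ to $L$ remains, choose one, $u\to y$, whose endpoints are closest in this order. We check the conditions of (G3).

- (a) Any other directed path from $u$ to $y$ would stay in $Y\cup L$. It would contain an edge from $Y$ to $L$ with closer endpoints.
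- (b) Let $x$ be a parent or spouse of $u$. If $x$ were non-adjacent to $y$, then $u$ would belong to every set separating them, contrary to Step 1. So they are adjacent. Since the graph is ancestral, $x\to u$ forces $x\to y$, and $x\leftrightarrow u$ excludes $y\to x$.
- (c) A discriminating path for $u$ ending in $u\to y$ would put $u$ in every set separating its endpoints. This again contradicts Step 1.

We may therefore replace $u\to y$ by $u\leftrightarrow y$. The separations do not change, so Step 1 remains available for the next edge.

The final DMAG is Markov equivalent to $G$. It is compatible, because no edge at a context node has changed. Its ancestral relations on $O$ are those of $H$, except that no node of $Y$ is an ancestor of a node of $L$. Indeed, directed paths within $Y$, within $L$ and within other core components are untouched, and batch variables keep their edges to all core nodes. These are the ancestral relations of $H_{Y,L}$ on $O$. ∎
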